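# Which convex penalties allow honest bias-reduced double-robust inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Avagyan and Vansteelandt (2017) estimate a counterfactual mean by inserting penalised bias-reduced nuisance estimators into a double-robust estimator. They allow a bridge penalty with any exponent $\delta\ge1$, establish uniform validity for the lasso, and conjecture that the choice of penalty matters little. We determine how far this holds for logistic and linear working models, fitted without sample splitting. We assume $p\gg\sqrt n$ well-conditioned sub-Gaussian covariates, $\log p=o(n)$, $s$-sparse nuisance limits, sub-Gaussian residuals and bounded limiting weights.

To each separable convex penalty whose slope $\psi$ has $\psi(x)/x$ non-increasing, we attach an explicit effective dimension $d$. If $d\ll\sqrt n$, suitably tuned Wald intervals are uniformly valid under misspecification. If $d\gg\sqrt n$, there are laws with a correct propensity score model at which the entire regularisation path misses the target by much more than $n^{-1/2}$. For fixed $\delta\in(1,2]$, $d\asymp s^{2-\delta}p^{2\delta-2}$. Every exponent $\delta\ge3/2$ fails already at $s=1$. The lasso succeeds when $s\log(ep/s)\ll\sqrt n$. When $s\log(ep/s)\gg\sqrt n$, every symmetric, strictly increasing convex penalty fails, even one selected with knowledge of the truth.

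## 1 Introduction

Estimates of an average treatment effect from observational data must usually be adjusted for many covariates. Double-robust (DR) estimators do this through two working models: a model $\mathcal A$ for the propensity score and a model $\mathcal B$ for the outcome mean. With many covariates both fits need regularisation. If one model is wrong, the regularisation bias in the other generally passes into the DR estimator and invalidates its confidence interval.

Avagyan and Vansteelandt (2017) address this by adding the bridge penalty $\lambda\sum_j|\theta_j|^\delta$ (Fu, 2003) to the bias-reduced estimating equations of Vermeulen and Vansteelandt (2015). For $\delta\to1+$ and sparsity $s\log p=o(\sqrt n)$, they obtain intervals that are uniformly valid, or honest, under misspecification. They leave other penalties open, and conjecture that the construction makes the estimator fairly insensitive to that choice. Later theory for this approach also rests on the $\ell_1$ penalty (Smucler et al., 2019; Dukes et al., 2020; Ning et al., 2020; Tan, 2020). So do the constructions that need only one very sparse model (Athey et al., 2018; Bradic, Wager and Zhu, 2019; Liu et al., 2023; Wang and Shah, 2024).

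Existing lower bounds do not say which penalties work. Minimax bounds (Cai and Guo, 2017; Bradic, Chernozhukov, Newey and Zhu, 2019) apply to all estimators alike, and require $p$ to exceed the squared sparsity. The bias of unpenalised two-step estimators at $p\asymp\sqrt n$ is well understood (Cattaneo et al., 2019; Lei and Ding, 2021), but a penalty is meant to remove it. Bridge regression has been analysed in fixed dimension (Knight and Fu, 2000) and for mean squared error with $p\asymp n$ (Weng et al., 2018). Closest in spirit is Bellec (2018), who bounds the prediction error of convex penalised least squares from below by a noise term and a shrinkage term. For a scalar target, however, overfitting and shrinkage could cancel at some value of the tuning parameters.

In this article we find the threshold for a large class of separable penalties, and the best threshold among symmetric convex penalties. The main step is an example in which overfitting and shrinkage move the DR estimator in the same direction, for all such penalties at once and up to near-interpolation of the data. The resulting lower bound therefore covers cross-validation and every other tuning rule.

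Section 2 states the results and gives the central argument. Section 3 works out familiar penalties, and Section 4 describes the limits of the analysis. The supplementary materials complete the proofs.

## 2 Bias-Reduced Double-Robust Estimation with Convex Penalties

### 2.1 Background

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, a binary treatment $A$ and an outcome $Y$. The target is $\mu_0=E\{E(Y\mid A=1,X)\}$, which equals $E\{Y(1)\}$ under consistency and no unmeasured confounding. Write $\tilde X=(1,X')'$, $\mathbb P_n$ for the sample average and $\|\cdot\|$ for the Euclidean norm.

The working models are $\pi(X;\gamma)=\operatorname{expit}(\gamma'\tilde X)$ and $m(X;\beta)=\beta'\tilde X$. With $\eta=(\gamma,\beta)$, let
$$U(\eta)=\beta'\tilde X+A(1+e^{-\gamma'\tilde X})(Y-\beta'\tilde X).$$
The penalised bias-reduced estimator is $\hat\mu=\mathbb P_nU(\hat\eta)$, where
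$$
\begin{aligned}
\hat\gamma&\in\arg\min_\gamma\ \mathbb P_n\{Ae^{-\gamma'\tilde X}+(1-A)\gamma'\tilde X\}+J_\gamma(\gamma),\\
\hat\beta&\in\arg\min_\beta\ \tfrac12\mathbb P_n\{A\hat w(Y-\beta'\tilde X)^2\}+J_\beta(\beta),\qquad \hat w=e^{-\hat\gamma'\tilde X}.
\end{aligned}\tag{1}
$$
We call any solution a *fit*. The Wald interval is $\hat\mu\pm z_{0.975}\hat\sigma/\sqrt n$, where $\hat\sigma^2$ is the sample variance of $U(\hat\eta)$. As is customary, the penalties act on the $p$ slopes only; the displays of Avagyan and Vansteelandt (2017) also include the intercepts.

For a constant $M$, let $\mathcal P_n(s,M)$ be the set of laws with the following properties.

1. $M^{-1}\le P(A=1\mid X)\le1-M^{-1}$.
2. For all unit vectors $v$, $E(v'\tilde X)^2\ge M^{-1}$ and $E\exp\{(v'\tilde X/M)^2\}\le2$.
3. The equation $E\{\partial U(\eta)/\partial\eta\}=0$ has a solution $\eta^*$. Each of $\gamma^*$ and $\beta^*$ has norm at most $M$ and at most $s$ non-zero slopes, and $|\gamma^{*\prime}\tilde X|\le M$.
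4. The residual $R=A(Y-\beta^{*\prime}\tilde X)$ satisfies $E\exp(R^2/M^2)\le2$, and $\operatorname{Var}U(\eta^*)\ge M^{-1}$.

Neither working model need be correct. The limit $\mu^*=EU(\eta^*)$ equals $\mu_0$ when at least one of them is.

If $p=o(\sqrt n)$, no penalty is needed (see the end of Section S2). We therefore assume throughout that
$$p/\sqrt n\to\infty,\qquad \log p=o(n),\qquad 1\le s\le\min(n,p).$$

### 2.2 Proposed criterion

A *symmetric convex penalty* is a finite convex function on $\mathbb R^p$ that is invariant under permutations and sign changes, and strictly increasing in each $|\theta_j|$. It need not be separable.

A *regular penalty* is one of the form $\lambda\sum_j\rho(|\theta_j|)$, where $\lambda>0$ and $\rho(x)=\int_0^x\psi$. Here $\psi$ is positive and non-decreasing on $(0,\infty)$, and $\psi(x)/x$ is non-increasing. The shape $\rho$ may depend on $n$. The class includes the elastic net and all bridge penalties with $1\le\delta\le2$. With $\psi(0)=\psi(0+)$, regularity gives
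$$\psi(x)\le\psi(x_0)(1+x/x_0)\qquad(x\ge0,\ x_0>0).\tag{2}$$

Put $t_k=\{\log(ep/k)\}^{1/2}$ for real $k\in(0,p]$, and $\Lambda=\log(ep/\sqrt n)$. The *effective dimension* of a regular penalty is
$$d=s\,\psi(s^{-1/2})^2\,\nu^2,\qquad\text{where}\quad \nu=\max_{\sqrt n\le k\le p}\frac{t_k}{\psi(1/k)}.\tag{3}$$
The level $\lambda=\nu/\sqrt n$ is what it takes to keep the total absolute size of the spurious coefficients bounded. At that level, $d/n$ measures the squared shrinkage of a signal spread evenly over $s$ coordinates. Always $d\ge s\Lambda$, with equality for the lasso.

### 2.3 Asymptotic properties

**Proposition 1.** *Let both penalties be regular with shape $\rho$, and suppose that $d/\sqrt n\to0$. Choose each of $\lambda_\gamma,\lambda_\beta$ of the form $L_n\nu/\sqrt n$, where $L_n\to\infty$ and $L_n^2d/\sqrt n\to0$. Then, for every fixed $M$ and uniformly over $\mathcal P_n(s,M)$, a fit exists with probability tending to one,*
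$$\hat\mu=\mathbb P_nU(\eta^*)+o_P(n^{-1/2}),$$
*and the Wald interval covers $\mu^*$ with probability tending to $0.95$.*

**Proposition 2.** *There is an absolute constant $M_0$, and there are laws $P_n\in\mathcal P_n(s,M_0)$ that depend only on $(n,p,s)$ and satisfy model $\mathcal A$, with the following property. For every fixed $L$, on events of probability tending to one:*

*(a) if $\rho$ is regular and $d/\sqrt n\to\infty$, then $\hat\mu<\mu_0-L/\sqrt n$ for every fit with shape $\rho$, simultaneously over all $\lambda_\gamma,\lambda_\beta>0$;*

*(b) if $s\Lambda/\sqrt n\to\infty$, the same holds simultaneously over all pairs $J_\gamma,J_\beta$ of symmetric convex penalties.*

In either case, any interval of length $O_P(n^{-1/2})$ centred at such an estimate has coverage tending to zero, however the penalties are selected.

We now construct the laws and give the main step in the proof of Proposition 2.

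**The example.** Let $s=o(\sqrt n)$, $S=\{1,\dots,s\}$, $I=\{s+1,\dots,p\}$ and $\iota=s^{-1/2}(1,\dots,1)'\in\mathbb R^s$. Among untreated units, a stratum $G$ is uniform on $\{1,2,3\}$. The variable $V$ is a fair sign if $G=3$, and zero otherwise. With an independent $\zeta\sim N(0,\mathrm{Id}_p)$, set
$$X_I=1_{G=1}\,\zeta_I,\qquad X_S=V\iota+1_{G=3}(\mathrm{Id}-\iota\iota')\zeta_S,\qquad Y=1_{G=1}-1_{G=2}+V.$$
Treated units obey the same formulae, and their law is given by
$$dP(A=1,\cdot)=e^{-a-V}\,dP(A=0,\cdot).$$
Here $a\ge2$ is one of two absolute constants, specified in Section S4. Call this law $P_{n,s}$. Write $P(A=0)=3q$, so that $1/4<q<1/3$.

Since $V=\iota'X_S$, model $\mathcal A$ holds with $\gamma^{*\prime}\tilde X=-a-V$. Since $E\{(1-A)(Y-V)\tilde X\}=0$, we have $\beta^{*\prime}\tilde X=V$. The eigenvalues of $E\tilde X\tilde X'$ are bounded away from zero and infinity, and $\operatorname{Var}U(\eta^*)\ge q$. Hence $P_{n,s}\in\mathcal P_n(s,M_0)$ for an absolute $M_0$.

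For a fit with symmetric convex penalties, define
$$b=\mathbb P_n\{(1-A-A\hat w)X\},\qquad g=\mathbb P_n\{A\hat w(Y-\hat\beta'\tilde X)X\}.$$
The optimality conditions give $b\in\partial J_\gamma(-\hat\gamma)$ and $g\in\partial J_\beta(\hat\beta)$. If $z\in\partial J(\theta)$, then $z'\theta\ge z'\tilde\theta$ for every signed permutation $\tilde\theta$ of $\theta$. In particular,
$$z_j\theta_j\ge0,\qquad (z_i-z_j)(\theta_i-\theta_j)\ge0,\qquad(|z_i|-|z_j|)(|\theta_i|-|\theta_j|)\ge0.\tag{4}$$
By strict monotonicity, $z_j=0$ also forces $\theta_j=0$. The next lemma uses nothing else about the penalties. Let $T_k(z)$ be the sum of the $k$ largest absolute entries of $z$, padding with zeros if necessary.

**Lemma 1.** *There are absolute constants $c,C>0$ and random variables $\Xi_n=O_P(1)$ such that, with probability tending to one under $P_{n,s}$, every fit with symmetric convex penalties satisfies*
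$$\Delta:=\mu_0-\hat\mu+\Xi_n/\sqrt n>0.$$
*Moreover, whenever $\Delta\le c$:*

*(i) $\|\hat\gamma_I\|_1+\|\hat\beta_I\|_1\le C\sqrt n\,\Delta$ and $\|\hat\gamma_I\|^2+\|\hat\beta_I\|^2\le C\Delta$.*

*(ii) $T_k(b_I)$ and $T_k(g_I)$ are at least $ckt_k/\sqrt n$, for all integers $k\in[Cn\Delta,p]$.*

*(iii) $B_\gamma=\iota'b_S$ and $B_\beta=\iota'g_S$ are non-negative, and $B_\gamma B_\beta\le C\Delta$. Either $B_\gamma\ge c$, or $-\hat\gamma_j>1/(3\sqrt s)$ for all $j\in S$. Either $B_\beta\ge c$, or $\hat\beta_j>1/(3\sqrt s)$ for all $j\in S$.*

The three parts describe a conflict. By (i), an accurate estimate requires very small coefficients on $I$. By (ii), the penalty must nonetheless be steep at those coefficients. It is then at least as steep at the signal, which by (iii) creates bias.

*Proof of Proposition 2.* Replace $s$ by $\min\{s,\lceil(n/\Lambda)^{1/2}\rceil\}$, which is $o(\sqrt n)$. Whenever this changes $s$, the new value has $d\ge s\Lambda\ge\sqrt{n\Lambda}$. Since $\Lambda\to\infty$, the hypotheses of (a) and (b) are preserved. Take $P_n=P_{n,s}$.

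As $\Xi_n$ is tight, it suffices to exclude $\Delta\le L/\sqrt n$ for each fixed $L$. Suppose that some fit satisfies this inequality. Below, $c_L>0$ depends only on $L$.

(a) Let $k^\circ$ attain the maximum in (3), and put $k=\lceil\max(k^\circ,CL\sqrt n)\rceil$. Then $k\le p$ for large $n$, and $t_k/\psi(1/k)\ge c_L\nu$. Since $|b_j|\le\lambda_\gamma\psi(|\hat\gamma_j|)$, part (ii) and (2) give
$$ckt_k/\sqrt n\le T_k(b_I)\le\lambda_\gamma\,k\,\psi(1/k)\,(1+\|\hat\gamma_I\|_1).$$
Part (i) bounds the last factor, so $\lambda_\gamma\ge c_L\nu/\sqrt n$. By (iii),
$$B_\gamma\ge\min\{c,\ \sqrt s\,\lambda_\gamma\psi(s^{-1/2})/3\}\ge c_L\min\{1,(d/n)^{1/2}\}.$$
The same holds for $B_\beta$. Hence $CL/\sqrt n\ge c_L\min(1,d/n)$, which is false for large $n$.

(b) By (i), all coefficients on $I$ are $O(n^{-1/4})$, and so eventually smaller than $1/(3\sqrt s)$. Take $k=\lceil CL\sqrt n\rceil$. Unless $B_\gamma\ge c$, part (iii), (4) and part (ii) give, for each $j\in S$,
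$$b_j\ge\|b_I\|_\infty\ge T_k(b_I)/k\ge c_L(\Lambda/n)^{1/2}.$$
Thus $B_\gamma\ge c_L\min\{1,(s\Lambda/n)^{1/2}\}$, and likewise for $B_\beta$. This again contradicts $B_\gamma B_\beta\le CL/\sqrt n$. $\square$

### 2.4 Further properties

The conditions on $s\Lambda$ can be expressed in a more familiar way. For $s\le\sqrt n$, the quantities $s\log(ep/s)$ and $s\Lambda$ differ by $s\log(\sqrt n/s)$. This is at most $\sqrt n$, and is $o(\sqrt n)$ when $s=o(\sqrt n)$. For $s\ge\sqrt n$, both are at least $\sqrt n\Lambda$.

The lasso is therefore valid when $s\log(ep/s)\ll\sqrt n$, and every symmetric convex penalty fails when $s\log(ep/s)\gg\sqrt n$. Within this class, replacing $\log p$ by $\log(ep/s)$ is the only possible gain in order over the condition $s\log p=o(\sqrt n)$. This remains so when $p$ is much smaller than $n$.

Lemma 1 also shows how large the error becomes beyond the threshold.

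**Proposition 3.** *Let both penalties be bridge penalties with exponent $\delta$.*

*(a) If $1\le\delta\le2$ and $s=o(\sqrt n)$, then under $P_{n,s}$, uniformly over $\lambda_\gamma,\lambda_\beta>0$,*
$$\mu_0-\hat\mu\ge c\min\left\{1,\ \frac pn,\ \Big(\frac{s^{2-\delta}p^{2\delta-2}}{n^{\delta}}\Big)^{1/(2\delta-1)}\right\}-O_P(n^{-1/2}).$$

*(b) For every $\delta\ge3/2$, the conclusion of Proposition 2(a) holds under $P_{n,1}$.*

*Proof.* (a) We may suppose that $\Delta\le c\min(1,p/n)$, so that Lemma 1(ii) applies with $k=p$. By concavity and Lemma 1(i),
$$c/\sqrt n\le T_p(b_I)/p\le\lambda_\gamma\delta\,(C\sqrt n\,\Delta/p)^{\delta-1}.$$
The same holds for $\lambda_\beta$. Lemma 1(iii) now gives
$$\Delta\ge c\min\{1,\ s^{2-\delta}n^{-\delta}(p/\Delta)^{2\delta-2}\},$$
and the claim follows on solving for $\Delta$.

(b) For $3/2\le\delta\le2$, taking $k=p$ in (3) shows that $d\ge p$, so Proposition 2(a) applies. For $\delta>2$, suppose that $\Delta\le L/\sqrt n$. The coefficients on $I$ are eventually below $1/3$ in size, and in that range $\psi(x)=\delta x^{\delta-1}\le3x\psi(1/3)$. Parts (i) and (ii) with $k=p$ give $\lambda_\gamma\psi(1/3)\ge c_Lp/\sqrt n$, and likewise for $\lambda_\beta$. Then $B_\gamma,B_\beta\ge c$, which contradicts (iii). $\square$

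## 3 Illustration

Table 1 evaluates (3) for several penalties. For the bridge, substitute $k=pe^{1-x}$ and maximise $xe^{-2(\delta-1)x}$ over $1\le x\le\Lambda$.

**Table 1.** Effective dimensions. Honest inference is attainable if $d\ll\sqrt n$. Uniform root-$n$ estimation fails for every tuning if $d\gg\sqrt n$.

| Penalty | $\rho(x)$ | Order of $d$ |
|---|---|---|
| Lasso | $x$ | $s\Lambda$ |
| Bridge, $1<\delta\le2$ | $x^\delta$ | $s^{2-\delta}p^{2\delta-2}\min\{\Lambda,(\delta-1)^{-1}\}$ |
| Ridge | $x^2$ | $p^2$ |
| Elastic net, $0\le\tau\le\sqrt n$ | $x+\tau x^2$ | $(s+\tau^2)\Lambda$ |
| Smoothed lasso, $0<\tau\le s^{-1/2}$ | $(x^2+\tau^2)^{1/2}-\tau$ | $s(\Lambda+p^2\tau^2)$ |

The second row quantifies the limit $\delta\to1+$ of Avagyan and Vansteelandt (2017). The bridge has an effective dimension of the same order as the lasso exactly when $(\delta-1)\log p=O(1)$.

For fixed $\delta\in(1,3/2)$ and bounded $s$, the threshold is $p=n^{1/(4\delta-4)}$. Thus $p\gg n$ requires $\delta<5/4$. At $\delta=3/2$ the threshold falls to $\sqrt n$, which is attained without any penalty. For fixed $\delta\in(1,2]$ and $p=\lceil n^{\delta/(2\delta-2)}\rceil$, Proposition 3 shows that the estimator is inconsistent under $P_{n,1}$ for every tuning. Yet the propensity score model is correct there and involves one covariate, and the lasso gives a valid root-$n$ interval.

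The last row concerns the practice of smoothing the absolute value for numerical convenience. The smoothing scale must be judged against $1/p$, not against the sampling error $n^{-1/2}$.

## 4 Discussion

The conjectured insensitivity to the penalty holds within a definite range. All regular penalties with $d\ll\sqrt n$ give, after suitable tuning, the same estimator to first order. When $d\gg\sqrt n$, no tuning restores the uniform root-$n$ rate.

The lower bounds concern the family (1), and are not minimax bounds over all estimators. They do not cover sample splitting, refitting after selection, explicit bias corrections, non-convex penalties or coordinate-specific weights. The boundary case $d\asymp\sqrt n$ is also left open. Finally, the example relies on a misspecified outcome model. It therefore limits double-robust inference, and says nothing against smooth penalties when both models are correct.

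## Supplementary Materials

### S1 Notation and standard results

Let $z_{(1)}\ge\dots\ge z_{(p)}$ be the ordered absolute entries of $z$, and put $\|z\|_\dagger=\sum_jt_jz_{(j)}$. If $z$ has an intercept, we add its absolute value. This is the sorted $\ell_1$ norm of Bogdan et al. (2015). Its use to control noise, and the resulting factor $\log(ep/s)$, come from Bellec et al. (2018).

The function $kt_k^2$ increases on $(0,p]$, and $\sum_{j\le k}t_j^2\le2kt_k^2$. Constants $c,C>0$ may change from line to line. They may depend on $M$ in Section S2, and are absolute in Section S3.

Besides the Bernstein and bounded differences inequalities (Boucheron et al., 2013), we use three standard facts.

- **Symmetrisation and contraction** (Ledoux and Talagrand, 1991). If $\phi$ is $\ell$-Lipschitz with $\phi(0)=0$, and $\sigma$ denotes independent fair signs, then
$$E\sup_v|(\mathbb P_n-P)W\phi(v'X)|\le4\ell\,E\sup_v|\mathbb P_n\sigma Wv'X|.$$
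- **Gaussian concentration** (Boucheron et al., 2013). An $\ell$-Lipschitz function of a standard Gaussian vector falls $x$ below its mean with probability at most $e^{-x^2/(2\ell^2)}$.
- **Gordon's inequality** (Gordon, 1985). For independent standard Gaussian vectors $\zeta_1,\dots,\zeta_m$ and a norm $T\le\ell\|\cdot\|$,
$$E\min_{\|y\|=1}T\Big(\sum_iy_i\zeta_i\Big)\ge ET(\zeta_1)-\ell\sqrt m.$$

### S2 Proof of Proposition 1

All bounds are uniform over $\mathcal P_n(s,M)$. For $0<r\le1$, define the convex set
$$\mathcal V_r=\{v\in\mathbb R^{p+1}:\|v\|_\dagger\le r^3,\ \|v\|\le rn^{-1/4}\}.$$

**Step 1: the penalty.** Let $\theta$ be $\gamma^*$ or $\beta^*$, with penalty $J$ and tuning parameter $\lambda$. We claim that, for each fixed $L$ and uniformly on $\mathcal V_1$,
$$\sqrt n\{J(\theta+v)-J(\theta)\}\ge L\|v\|_\dagger-o(1).\tag{5}$$

By convexity and (2), the coordinates in the support of $\theta$ contribute at least
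$$-\sqrt n\,\lambda(1+M)\sqrt s\,\psi(s^{-1/2})\|v\|\ge-CL_n(d/\sqrt n)^{1/2}=-o(1)$$
to the left side. Together with the intercept, they contribute at most $(1+\sqrt{2s}\,t_s)n^{-1/4}$ to $\|v\|_\dagger$. This is $o(1)$ because $s\Lambda\le d=o(\sqrt n)$.

Let $z_j$ be the ordered absolute values of the other coordinates. Fix $\kappa\in(0,1)$, and put $k_j=\max(\sqrt n,\sqrt{jp})$ and $C_\kappa=\{2+\log(1/\kappa)\}^{1/2}$. Checking the two possible values of $k_j$ shows that
$$t_j\le C_\kappa t_{k_j}+\{\log_+(\kappa\sqrt n/j)\}^{1/2}.$$
Since $\sum_j\log_+(x/j)\le x$, the Cauchy–Schwarz inequality gives $\sum_jt_jz_j\le C_\kappa\sum_jt_{k_j}z_j+\sqrt\kappa$.

For large $n$, we have $\sqrt n\lambda\psi(\kappa/k_j)\ge\kappa L_nt_{k_j}\ge LC_\kappa t_{k_j}$. As $\rho$ is convex and non-negative,
$$\sqrt n\,\lambda\rho(z_j)\ge LC_\kappa t_{k_j}(z_j-\kappa/k_j).$$
Moreover, $\sum_jt_{k_j}/k_j\le\sum_jt_j/\sqrt{jp}\le C$. Summing over $j$ proves (5) up to an error $L(\sqrt\kappa+CC_\kappa\kappa)$, which can be made arbitrarily small.

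**Step 2: stochastic bounds.** Let $Z$ be $n^{-1/2}$ times a sum of $n$ independent, identically distributed centred vectors whose coordinates have bounded sub-exponential norms. For $x\ge1$, Bernstein's inequality gives $P(|Z_j|>xt_k)\le2e^{-cxt_k^2}$. Markov's inequality then gives $P(Z_{(k)}>xt_k)\le2e^{-(cx-1)t_k^2}$. Summing over dyadic $k$ and integrating,
$$E\sup_{v\ne0}|v'Z|/\|v\|_\dagger\le C.\tag{6}$$
With $w^*=e^{-\gamma^{*\prime}\tilde X}$, this applies to $\sqrt n$ times the scores
$$b^*=\mathbb P_n\{(1-A-Aw^*)\tilde X\},\qquad g^*=\mathbb P_n(w^*R\tilde X).$$

A union bound over supports, signs and observations shows that, with probability tending to one, $T_k(X_i)\le C(kt_k+\sqrt{k\log n})$ for all $i$ and $k$. Hence $|v'\tilde X_i|\le C(\|v\|_\dagger+\|v\|\log n)$, and
$$\max_i\sup_{v\in\mathcal V_r}|v'\tilde X_i|\le Cr.\tag{7}$$

Take $r$ so small that $Cr\le1$. Apply contraction and (6), with $\phi(z)=\min(z^2,1)$ and with $W=A$ or $W=|R|$. We have $E\{W\phi(v'\tilde X)\}\le C\|v\|^2$, and $E\{A\phi(v'\tilde X)\}\ge c\|v\|^2$ for small $\|v\|$. Therefore, uniformly on $\mathcal V_r$,
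$$\mathbb P_nA(v'\tilde X)^2\ge c\|v\|^2-\frac{O_P(r^3)}{\sqrt n},\qquad \mathbb P_n(A+|R|)(v'\tilde X)^2=\frac{O_P(r^2)}{\sqrt n}.\tag{8}$$
The $O_P$ bounds are uniform in $r$.

**Step 3: localisation.** By (7), moving from $\gamma^*$ to $\gamma^*+v$ with $v\in\mathcal V_r$ changes the first loss in (1) by at least $v'b^*+c\,\mathbb P_nA(v'\tilde X)^2$. Use (5) with $L=1/r$, together with (6) and (8). After multiplication by $\sqrt n$, the change in the penalised objective is at least
$$c\sqrt n\|v\|^2+\|v\|_\dagger/r-O_P(r^3)-o(1).$$
On the boundary of $\mathcal V_r$, the first two terms sum to at least $cr^2$. If the whole expression is positive there, convexity shows that minimisers exist and all lie in $\gamma^*+\mathcal V_r$. The lower limit of the probability of this event tends to one as $r\to0$. The sets are nested, so $P(\hat\gamma-\gamma^*\in\mathcal V_r)\to1$ for every $r$.

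The weights $\hat w$ are consequently bounded above and below. By the Cauchy–Schwarz inequality and (8), $\mathbb P_n\{(\hat w-w^*)Rv'\tilde X\}=o_P(n^{-1/2})$ uniformly on $\mathcal V_r$. The same boundary argument then gives $P(\hat\beta-\beta^*\in\mathcal V_r)\to1$ for every $r$.

**Step 4: expansion.** With $u=\hat\gamma-\gamma^*$ and $v=\hat\beta-\beta^*$,
$$U(\hat\eta)-U(\eta^*)=(1-A-Aw^*)v'\tilde X+w^*(e^{-u'\tilde X}-1)(R-Av'\tilde X).$$
The linear part of its average is $v'b^*-u'g^*$, which is $o_P(n^{-1/2})$ by (6). The remainder is $o_P(n^{-1/2})$ by (7) and (8).

Also, $|U_i(\hat\eta)-U_i(\eta^*)|\le o_P(1)(1+|R_i|)$ uniformly in $i$. Since $U(\eta^*)$ has bounded fourth moment and variance bounded below, $\hat\sigma^2$ is uniformly consistent. Lyapunov's theorem gives the coverage statement. $\square$

If $p=o(\sqrt n)$, then $\|v\|_\dagger\le(1+\sqrt{2p})\|v\|=o(1)$ on $\mathcal V_1$. Thus (5) holds with $J=0$, and the proof applies without a penalty.

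### S3 The effect of fitting noise

Let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussian vectors in $\mathbb R^I$, where $|I|\ge p/2$, $p\to\infty$ and $\log p=o(m)$. Write $\langle\cdot\rangle$ for the average over $i\le m$, and $[z]=\|z\|_\dagger/\sqrt m$. Say that $z$ is *aligned* with $u$ if $z'u=\sum_jz_{(j)}u_{(j)}$. Every block of a subgradient of a symmetric convex penalty is aligned with the corresponding block of coefficients.

For $u,v,\xi\in\mathbb R^I$ and $\omega>0$, define
$$x_i=e^{u'\zeta_i},\qquad y_i=x_i(1-v'\zeta_i),\qquad\Gamma=1-\langle y\rangle,$$
$$b^\circ=\omega\xi-\langle x\zeta\rangle,\qquad g^\circ=\langle y\zeta\rangle.$$
In the application, $\Gamma$ is the share of its influence on the fitted intercept that stratum 1 loses through overfitting.

**Lemma 2.** *There are absolute constants $c_0,C_0,\varepsilon,c,C>0$ such that, if $p\le c_0m$ or $p\ge C_0m$, the following holds with probability tending to one, for all $u,v,\xi,\omega$. Suppose that*

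- *$b^\circ$ is aligned with $u$, and $g^\circ$ with $v$;*
- *$y\neq0$ and $\omega\le1+\langle x\rangle$;*
- *$|z'\xi|\le\varepsilon[z]$ for all $z$.*

*Then $\langle x\rangle\le2$, $0\le\Gamma\le1$ and $[v]\le C\Gamma$. If also $\Gamma\le c$, then $[u]+\|u\|^2+\|v\|^2\le C\Gamma$, and*
$$\min\{T_k(b^\circ),T_k(g^\circ)\}\ge ckt_k/\sqrt m\qquad\text{for all }k\le p\text{ with }kt_k^2\ge C\Gamma m.$$

*Proof.* **Step 1: four events.** The following hold with probability tending to one.

- **(E1)** $|z'\langle\zeta\rangle|\le3[z]$ for all $z$.
- **(E2)** For all $z\ne0$ and $[z]/\|z\|\le r\le1$, the proportion of $i$ with $|z'\zeta_i|\le\sqrt r\|z\|$ is at most $C\sqrt r$.
- **(E3)** For each $k\le p$ there is a vector $f_k$ with at most $k$ non-zero entries, each of size at most $2/\sqrt k$, such that $f_k'\langle\zeta\rangle\ge ct_k\sqrt{k/m}$. Moreover, $\chi_i=f_k'(\zeta_i-\langle\zeta\rangle)$ satisfies $\langle e^{\chi^2/8}\rangle\le2$.
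- **(E4)** If $kt_k^2\ge C_0m$, then $T_k(\langle y\zeta\rangle)\ge c\langle y^2\rangle^{1/2}kt_k/\sqrt m$ for all $y\in\mathbb R^m$.

For a standard Gaussian vector $Z$,
$$P(Z_{(k)}>3t_k)\le\binom pk e^{-9kt_k^2/2}\le e^{-3kt_k^2}.$$
Since $kt_k^2\ge\max\{k,\log(ep)\}$, we have $\sum_ke^{-ckt_k^2}\to0$ for every $c>0$. This proves (E1).

For (E2) we use the small-ball method of Mendelson (2015). Fix a dyadic $r\in[m^{-1/2},1]$. Bound the indicator of $[-\sqrt r,\sqrt r]$ by an $r^{-1/2}$-Lipschitz function with values in $[0,1]$ and support $[-2\sqrt r,2\sqrt r]$. Its Gaussian mean is at most $2\sqrt r$. By contraction and the Gaussian case of (6), its expected uniform deviation over $\{\|z\|=1,[z]\le r\}$ is at most $C\sqrt r$. By bounded differences, a further deviation $\sqrt r$ has probability at most $e^{-2\sqrt m}$. Take a union over dyadic $r$, and note that always $[z]\ge\|z\|/\sqrt m$.

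Taking maxima over disjoint blocks shows that $ET_k(Z)\ge ckt_k$. Also $T_k$ is $\sqrt k$-Lipschitz. Gordon's inequality and Gaussian concentration now give (E4), for $C_0$ large.

For (E3), let $k'$ be the largest power of two not exceeding $\min(k,p/2)$. Let $f_k$ be the normalised sign vector of the $k'$ largest absolute entries of $\langle\zeta\rangle$. Gaussian concentration gives the lower bound on $f_k'\langle\zeta\rangle$. Given $\langle\zeta\rangle$, the $\chi_i$ are distributed as a centred standard normal sample. By Chebyshev's inequality, the exponential bound fails with probability $O(1/m)$. There are only $O(\log p)$ values of $k'$.

The rest of the proof is deterministic. We choose small constants $c_1$, $c_0$ and $\varepsilon$, in that order.

**Step 2: a consequence of alignment.** Suppose that $z$ is aligned with $u$, and that $T_k(z)\ge\ell kt_k/\sqrt m$ whenever $kt_k^2\ge Dm$, where $\ell>0$. If $p\ge Dm$, then for all $\kappa\in(0,1]$,
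$$[u]\le C\ell^{-1}\{\log(e/\kappa)\}^{1/2}\,u'z+C\kappa\sqrt D\,\|u\|.\tag{9}$$

To see this, let $k_0$ be the first integer with $k_0t_{k_0}^2\ge Dm$. Since $T_k(z)/k$ is non-increasing, summation by parts gives
$$u'z\ge c\ell m^{-1/2}\sum_jt_{\max(j,k_0)}u_{(j)}.$$
For $j\ge\kappa^4k_0$ we have $t_j^2\le\{1+4\log(1/\kappa)\}t_{\max(j,k_0)}^2$, which accounts for the first term of (9). Smaller indices occur only if $k_0\ge2$, in which case $k_0t_{k_0}^2\le2Dm$. They satisfy $\sum t_j^2\le C\kappa^2Dm$, and the Cauchy–Schwarz inequality gives the second term.

If $p<Dm$, (9) still holds with $\kappa=1$, because $[u]\le\sqrt{2p/m}\,\|u\|$.

**Step 3: an identity for $\Gamma$.** Put $K=\langle x\log x-x+1\rangle$ and $Q=\langle x(v'\zeta)^2\rangle$. Direct calculation gives
$$u'b^\circ=\omega u'\xi-\langle x\log x\rangle,\qquad v'g^\circ=\langle x\rangle-\langle y\rangle-Q.\tag{10}$$
Both are non-negative by alignment. Adding them,
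$$\Gamma=K+Q+u'b^\circ+v'g^\circ-\omega u'\xi.\tag{11}$$
Only the last term can be negative, and the remaining steps control it.

Since $Q\le\langle x\rangle-\langle y\rangle\le(\langle x\rangle Q)^{1/2}$, we have $Q\le\langle x\rangle$ and $0\le\langle y\rangle\le\langle x\rangle$. In particular $\Gamma\le1$.

By (10) and Jensen's inequality, $\langle x\rangle\log\langle x\rangle\le(1+\langle x\rangle)\varepsilon[u]$. Hence
$$\langle x\rangle\le e^{2\varepsilon[u]}.\tag{12}$$

Event (E2) gives a dichotomy for every $z$: either $c\|z\|\le[z]$, or $|z'\zeta_i|>c\|z\|$ for at least half of the $i$. Now $\langle(u'\zeta)_+\rangle\le\log(1+\langle x\rangle)$, so (E1) and (12) give $\langle|u'\zeta|\rangle\le C(1+[u])$. The dichotomy yields
$$\|u\|\le C(1+[u]).\tag{13}$$

Furthermore, $x\log x-x+1\ge c\min\{1,(\log x)^2\}$. If $K\le c_1$, at least three quarters of the $x_i$ therefore exceed $1/2$. In that case the dichotomy gives
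$$\|u\|\le C([u]+\sqrt K),\qquad\|v\|\le C([v]+\sqrt Q).\tag{14}$$

**Step 4: crude bounds.** We show that $[v]\le C$, and that either $\langle x\rangle<1/2$ or $[u]\le C$. By (12), this implies $\langle x\rangle\le2$ and $\omega\le3$.

First let $p\le c_0m$, so that $[z]\le\sqrt{2c_0}\|z\|$ for all $z$. Then (13) gives $[u]\le C\sqrt{c_0}$, and (12) gives $\langle x\rangle\le2$. By (10) and (E1),
$$K\le\langle(x-1)\log x\rangle\le C[u]\le c_1.$$
Thus (14) applies, and together with $Q\le2$ it bounds $[v]$.

Next let $p\ge C_0m$. If $\langle x\rangle\ge1/2$, then $\omega\le3\langle x\rangle$. By (E4) and the bound on $\xi$, (9) applies to $b^\circ$ with $\ell=c\langle x\rangle$ and $D=C_0$. By (10), $u'b^\circ/\langle x\rangle\le3\varepsilon[u]+1$. Take $\kappa$ to be a small constant and use (13). For small $\varepsilon$ this gives $[u]\le C$.

For $v\ne0$, whatever the value of $\langle x\rangle$, (9) applies to $g^\circ$ with $\ell=c\langle y^2\rangle^{1/2}>0$. The summand $y_iv'\zeta_i$ of $v'g^\circ$ is positive only if $0<v'\zeta_i<1$, and is then at most $|y_i|$. Put $r=\min\{1,(1+[v])/\|v\|\}$. By (E2), the proportion of such $i$ is at most $C\sqrt r$; this is trivial if $r=1$. Hence $v'g^\circ\le C\ell r^{1/4}$. Taking $\kappa$ to be a small multiple of $r$ in (9),
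$$[v]\le Cr^{1/4}\{\log(e/r)\}^{1/2}+(1+[v])/2.$$
So $[v]\le C$.

**Step 5: conclusion.** If $\langle x\rangle<1/2$, then $\Gamma>1/2$. If $\langle x\rangle\ge1/2$ and $K+Q>c_1$, then (11) gives $\Gamma\ge c_1-C\varepsilon\ge c_1/2$. In both cases the lemma follows from Step 4.

In the remaining case, $F:=K+Q\le c_1$, $\langle x\rangle\ge1/2$ and $\langle y\rangle\ge1/4$. We use the Fenchel inequality
$$(x-1)z\le(x\log x-x+1)+(e^z-1-z).$$
With $z=\pm\sqrt K\chi_i$, it gives $|\langle x\chi\rangle|\le C\sqrt K$, because $\langle\chi\rangle=0$. With $z=\chi_i^2/8$, it gives $\langle x\chi^2\rangle\le C$, and hence $|\langle(x-y)\chi\rangle|\le C\sqrt Q$. By (E3) and the bound on $\xi$,
$$\min(-f_k'b^\circ,\ f_k'g^\circ)\ge ct_k\sqrt{k/m}-C\sqrt F.$$
Since $T_k(z)\ge\sqrt k|f_k'z|/2$, both $T_k(b^\circ)$ and $T_k(g^\circ)$ are at least $ckt_k/\sqrt m$ whenever $kt_k^2\ge CFm$.

Apply (9) with $D=CF$ and $\kappa=1$, followed by (14). For small $c_1$,
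$$[u]+[v]\le C(F+u'b^\circ+v'g^\circ).$$
As $|\omega u'\xi|\le3\varepsilon[u]$, identity (11) now gives $\Gamma\ge(F+u'b^\circ+v'g^\circ)/2$ for small $\varepsilon$. Together with (14), this proves all the claims. $\square$

### S4 Proof of Lemma 1

**Step 1: choice of $a$ and sampling bounds.** Let $\zeta_1,\dots,\zeta_m$ be the values of $X_I$ among treated units in stratum 1, and let $\xi=q^{-1}\mathbb P_n\{(1-A)X_I\}$. Then $Em=nqe^{-a}$. The proof of (E1), applied given the strata and treatments, shows that with probability tending to one
$$|z'\xi|\le4e^{-a/2}[z]\qquad\text{for all }z.$$

Choose $a_1\ge2$ with $4e^{-a_1/2}\le\min\{\varepsilon,1/(6C)\}$, where $\varepsilon$ and $C$ come from Lemma 2. Choose $a_2$ with $e^{a_2-a_1}>8C_0/c_0$. For at least one $a\in\{a_1,a_2\}$, the ratio $p/Em$ lies outside $[c_0/2,2C_0]$. We use that value, so that Lemma 2 applies.

Below, $O(\cdot)$ and $o(\cdot)$ denote bounds in probability that do not depend on the fit. The following are standard, since $s=o(\sqrt n)$.

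- The frequencies of the cells defined by $(A,G,V)$ are within $O(n^{-1/2})$ of their probabilities.
- The cell means of $(\mathrm{Id}-\iota\iota')X_S$ have norm $O(\sqrt{s/n})$, and $\max_i\|X_{S,i}\|^2=O(s+\log n)$.
- Over treated units in strata 2 and 3, the Gram matrix of $(1,X_S)$ has eigenvalues between two positive constants, with probability tending to one.

Write $\langle\cdot\rangle_3$ for the average over treated units in stratum 3. With probability tending to one,
$$\langle(z'X_S)_+\rangle_3\ge c\|z\|\qquad\text{for all }z.\tag{15}$$
Indeed, the population version holds, and contraction bounds the deviation over unit vectors by $O(\sqrt{s/n})$.

**Step 2: application of Lemma 2.** Write the fit as
$$-\hat\gamma=(a+\alpha,\ \theta,\ u),\qquad\theta=(1-h)\iota+u_\perp,$$
$$\hat\beta=\big(\beta_0,\ (1-l)\iota+v_\perp,\ (1-\beta_0)v\big).$$
The three blocks are the intercept, $S$ and $I$, and $u_\perp,v_\perp$ are orthogonal to $\iota$. If $\beta_0=1$, then $\hat\beta_I'g_I\ge0$ forces $g_I=0$ and hence $\hat\beta_I=0$; we then take $v=0$.

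With $\omega=e^{-\alpha}Em/m$,
$$b_I=(q/\omega)\,b^\circ,\qquad g_I=(q/\omega)(1-\beta_0)\,g^\circ.\tag{16}$$
The alignment conditions of Lemma 2 follow. Also $y\ne0$, since $y=0$ would give $g_I=0$, then $v=0$, and so $y=x$.

It remains to check that $\omega\le1+\langle x\rangle$. Put $W=q^{-1}\mathbb P_n(A\hat w1_{G=3})$ and $Z=\theta'X_S$. The intercept equation for $\hat\gamma$ is
$$e^\alpha(1+\langle x\rangle)\{1+o(1)\}+W=3+o(1),\qquad W=e^\alpha\{\cosh1+o(1)\}\langle e^Z\rangle_3.\tag{17}$$
The inequality $\theta'b_S\ge0$ gives
$$W\,\langle Ze^Z\rangle_3/\langle e^Z\rangle_3\le o(1)\|\theta\|.\tag{18}$$

If $W\ge1$, then (18) and Jensen's inequality give $\log\langle e^Z\rangle_3\le o(1)\|\theta\|$. By (15), $c\|\theta\|\le\log(1+\langle e^Z\rangle_3)$, so $\theta$ is bounded and $\langle e^Z\rangle_3\le1+o(1)$. In all cases, therefore, $W\le\max(1,1.6e^\alpha)$. Equation (17) then gives $e^{-\alpha}\le0.9(1+\langle x\rangle)$, as required.

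Lemma 2 now applies. It yields $|v'\xi|\le\Gamma/6$ and, with (17), $1/3\le e^\alpha\le4$.

**Step 3: the components $u_\perp$ and $v_\perp$.** Since $\alpha$ is bounded and $ze^z\ge z_+-1$, (15) and (18) show that $\theta$ is bounded.

By the second inequality in (4), $u_\perp'b_S\ge0$ and $v_\perp'g_S\ge0$. The first of these, together with the bounds on cell means, gives
$$\big\langle(e^{u_\perp'X_S}-1)\,u_\perp'X_S\big\rangle_3\le O(\sqrt{s/n})\,\|u_\perp\|.$$
Now $(e^z-1)z\ge z^2/(1+|z|)$, and the right side is convex and increasing in $|z|$. Jensen's inequality and (15) give $\|u_\perp\|=O(\sqrt{s/n})$. Thus $\max_i|u_\perp'X_{S,i}|=o(1)$, and the weights in strata 2 and 3 are bounded above and below.

The optimality conditions for $\hat\beta$ imply $\mathbb P_nA\hat w(\hat\beta'\tilde X)^2\le\mathbb P_nA\hat wY^2\le1$. Hence $\beta_0$ and $l$ are bounded. The inequality $v_\perp'g_S\ge0$ reads
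$$\big\langle\hat w(v_\perp'X_S)^2\big\rangle_3\le\big\langle\hat w(lV-\beta_0)v_\perp'X_S\big\rangle_3.$$
The right side is $O(\sqrt{s/n}+\|u_\perp\|)\|v_\perp\|$, so $\|v_\perp\|=O(\sqrt{s/n})$.

Both $u_\perp$ and $v_\perp$ therefore have entries of size $o(s^{-1/2})$. In the scalar equations below, their linear contributions involve cell means and their other contributions are quadratic. All of these are $O(s/n)=o(n^{-1/2})$.

**Step 4: the scalar equations.** After division by $q$, the weighted masses of the treated cells $V=\pm1$ are $\frac12e^{\alpha\mp h}+O(n^{-1/2})$. Up to errors $O(n^{-1/2})$,
$$
\begin{aligned}
B_\gamma&=qe^\alpha\sinh h,\\
B_\beta&=qe^\alpha(l\cosh h+\beta_0\sinh h),\\
-\beta_0(1+\langle y\rangle+\cosh h)&=\Gamma+l\sinh h.
\end{aligned}\tag{19}
$$
The last line is the intercept equation for $\hat\beta$.

If $h\ge1/2$, then $B_\gamma\ge c$. Otherwise all entries of $\theta$ exceed $1/(3\sqrt s)$, and $B_\gamma\ge0$ by (4). In particular $h\ge-o(1)$. Also $h\le1.01$, since a larger value would make all entries of $\theta$ negative and force $B_\gamma\le0$.

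If $l\ge1/2$, eliminate $\beta_0$ from (19) and use $0\le\Gamma\le1$. This gives
$$B_\beta\ge qe^\alpha\{l-\tanh(h_+/2)\}-o(1)\ge c,$$
because $\tanh(0.505)<0.47$. Otherwise all entries of $\hat\beta_S$ exceed $1/(3\sqrt s)$, and $B_\beta\ge0$. This proves the two alternatives in (iii).

Eliminating $l$ instead,
$$-\beta_0\Big(1+\langle y\rangle+\frac1{\cosh h}\Big)=\Gamma+\frac{B_\gamma B_\beta}{q^2e^{2\alpha}\cosh h}+O(n^{-1/2}).$$
The bracket lies in $[1,3]$, so
$$-\beta_0\ge\Gamma/3+cB_\gamma B_\beta-O(n^{-1/2}).\tag{20}$$

**Step 5: the error of $\hat\mu$.** The weighted residuals sum to zero, so $\hat\mu=\mathbb P_n\{AY+(1-A)\hat\beta'\tilde X\}$. Since $Y$ is a bounded function of $X$, $\mathbb P_nY=\mu_0+O(n^{-1/2})$. Therefore
$$\hat\mu-\mu_0=q\{3\beta_0+(1-\beta_0)v'\xi\}+O(n^{-1/2})\le2q\beta_0+O(n^{-1/2}).$$
The inequality uses $|v'\xi|\le\Gamma/6\le1/6$ and (20). A second use of (20) gives
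$$\mu_0-\hat\mu\ge c(\Gamma+B_\gamma B_\beta)-O(n^{-1/2}).$$

We can thus choose $\Xi_n=O_P(1)$ so that $\Delta>c(\Gamma+B_\gamma B_\beta)\ge0$ for every fit. This completes (iii). Parts (i) and (ii) follow from Lemma 2 and (16), because $\|z\|_1\le\sqrt n\,[z]$, $\omega\le3$ and $1/2\le1-\beta_0\le C$. $\square$
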